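\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{The Price of Heterogeneity in Plug-in Performative Optimization}
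\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-in performative optimization fits a parametric model of how a population reacts to predictions, and then optimizes against the fit. Its excess risk is at most a misspecification term plus a term of order $n^{-1/2}$. We ask whether the first term can be removed when the model is exactly right for every individual, and errs only in giving everyone the same parameter. For smooth, easily fitted models with $k$ parameters, we show that no algorithm can improve this term by more than a factor $\mathrm{poly}(k)\,n^{2^{-k/4}}$ until model-agnostic search does so as well. Thus, for predictors of dimension $d$, a correct model of individuals with $O(\log d)$ parameters can give no better rate than no model at all. The sample complexity, which is polynomial in $k$ for a homogeneous population, becomes doubly exponential. The proof turns local correction of Reed--Muller codes into a very large biorthogonal system of Lipschitz functions and probability measures. One-parameter models behave differently. For them, a nonadaptive plug-in method attains the optimal rate $\tilde\Theta(n^{-1/4})$ uniformly in $d$. The rate $n^{-1/(2k+2)}$ suggested by discretizing the parameter is attainable, up to logarithms, if and only if $k=1$.
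\end{abstract}

\section{Introduction}

People react to the predictions made about them, and they do not all react alike. A new credit score moves some applicants to restructure their finances, while others find the effort too costly.

Performative prediction \cite{perdomo} describes such reactions by a \emph{distribution map}. Deploying a predictor $\theta\in\Theta\subseteq\R^d$ produces data from $\D(\theta)$, and the learner wants to minimize the \emph{performative risk}
\[
\PR(\theta)=\E_{z\sim\D(\theta)}[\ell(z;\theta)].
\]
The map is unknown. Methods that assume only Lipschitz continuity reach excess risk $\tilde O(n^{-1/(d+2)})$ from $n$ samples \cite{kleinberg,jagadeesan}.

Lin and Zrnic \cite{lin} showed that a model of the feedback can help even when it is wrong. Their \emph{plug-in} protocol fits one member of a \emph{distribution atlas} $\{\D_\beta\}_{\beta\in\B}$, where $\B\subseteq\R^k$, and minimizes the risk under that member. For smooth atlases and regular fitting procedures, they prove that
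\begin{equation}\label{eq:lz}
\text{excess risk}\;\lesssim\;\texttt{MisspecErr}+\tilde O\big(\sqrt{k/n}\big).
\end{equation}
The first term does not decrease with $n$, and they suggest more expressive atlases as a way to reduce it.

There is one situation in which the right enlargement of the atlas is clear. In the strategic models of \cite{lin}, all individuals share a single cost or budget $\beta$. Suppose that this is the only mistake, so that each individual follows the model with their own $\beta$. The true map is then a mixture of members of the atlas. A learner who knows this has a correct model, whose only unknown is a distribution on $\R^k$.

One would expect that learner to do well. Finite mixtures are among the atlases of \cite[Example~2]{lin}. A grid of $J$ parameter values approximates every mixture to within order $J^{-1/k}$. If regularity constants are ignored, the statistical term for $J$ mixture weights is $J/\sqrt n$. Balancing the two suggests the rate
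\begin{equation}\label{eq:naive}
n^{-1/(2k+2)},
\end{equation}
with no error floor and no dependence on $d$. This is only a heuristic, and it leads to our question: \emph{does a correct model of each individual make it easy to optimize for the population?}

\subsection{Our contribution}

In general the answer is no. Let $\Ex_n(k,d,\rho)$ be the minimax excess risk, over all adaptive algorithms, when the individual parameters have standard deviation at most $\rho$. We take the worst case over a class of atlases that satisfy the hypotheses of \cite{lin} with universal constants. In this setting $\texttt{MisspecErr}\le\rho$.

\begin{theorem}[Informal]\label{thm:informal}
For $k\ge4$ and all $d$, $n$ and $\rho\le 1$,
\[
\min\Big\{\frac{\rho}{k^{3/2}}\;n^{-2^{-k/4}},\ n^{-\frac1{d+2}}\Big\}
\;\lesssim\;\Ex_n(k,d,\rho)\;\le\;
\tilde O\Big(\min\Big\{\rho+\sqrt{\tfrac kn},\ n^{-\frac1{d+2}}\Big\}\Big).
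\]
For $k=1$, we have $\sup_d\Ex_n(1,d,1)=\tilde\Theta(n^{-1/4})$. For every $k\ge2$, the rate \eqref{eq:naive} is unattainable by a polynomial factor.
\end{theorem}

The upper bound in the display comes from either ignoring the heterogeneity or ignoring the model. The lower bound says that little else can be done. Already for $k$ of order $\log\log n$, and $\rho\ge\sqrt{k/n}$, the better of these two options is optimal up to polylogarithmic factors. So the floor in \eqref{eq:lz} cannot be avoided by a richer atlas, a better fit or adaptive exploration.

The main point is the exponent $2^{-k/4}$. Packing the parameter space gives exponents of order $1/k$, as in \eqref{eq:naive}. Our exponent implies that $k=O(\log d)$ parameters force the model-agnostic rate, and that the sample complexity is doubly exponential in $k$.

The positive result for $k=1$ covers the strategic classification and strategic regression atlases of \cite{lin}. It removes the error due to heterogeneous budgets or costs, at a rate that does not depend on $d$.

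\subsection{Related work}

\paragraph{Performative prediction.}
Model-based methods have been analyzed for location families \cite{miller,jagadeesan} and for general misspecified atlases \cite{lin}. Later work studies distributionally robust versions \cite{xue}, efficient inference for the plug-in optimum \cite{zhang}, and estimation of the map when agents choose among finitely many actions \cite{bracale}. We know of no earlier minimax analysis of mixtures over a general smooth atlas.

\paragraph{Heterogeneous agents.}
Stackelberg games with finitely many known types can be learned at a cost polynomial in the number of types \cite{balcan}. Bernasconi, Castiglioni and Celli \cite{bernasconi} handle a continuous scalar type in contract design by discretizing it and applying misspecified linear bandits. Shao, Blum and Montasser \cite{shao} study strategic classification with unknown personalized manipulations. Flynn, Olkhovskaya and Rognon-Vael \cite{flynn} study contextual bandits whose rewards are sparse combinations of Lipschitz parametric features. Our mixtures need not be finite or sparse.

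\paragraph{Misspecified linear bandits.}
The closest technical work is that of Du et al.\ \cite{du} and Lattimore, Szepesv\'ari and Weisz \cite{lsw}. They show that an approximation error in a $J$-dimensional linear model can be amplified by about $\sqrt J$. Their instances use nearly orthogonal features, together with a freely chosen error term that erases the small inner products. We also erase small inner products, but we cannot choose the erasing term freely. It must itself be an average of Lipschitz functions of $k$ variables.

For upper bounds, discretization combined with \cite{lsw} leaves a bias of order $J^{1/2-1/k}$. This does not vanish for $k\ge2$. For $k=1$ it leads to the rate $\tilde O(\min\{(d/n)^{1/4},n^{-1/5}\})$, which we improve to $\tilde O(n^{-1/4})$.

\paragraph{Tools.}
Restricting a polynomial to a random line through a given point goes back to Beaver and Feigenbaum \cite{beaver}. Estimating a power series term by term from independent samples is a standard device, used for example in Bernoulli factories \cite{nacu}. We also use concatenated codes \cite{forney} and the usual testing arguments for bandits \cite{kleinberg,book}. The upper bound combines optimal design \cite{kw}, Maurey's sampling argument \cite{pisier}, and linear tests between convex sets, as in \cite{donoho}.

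\section{Heterogeneous populations}\label{sec:setup}

Let $\Theta=[0,1]^d$, and let $\B$ be the Euclidean unit ball of $\R^k$. We write $\|\cdot\|$ for the Euclidean norm and $\PR^\beta(\theta)=\E_{z\sim\D_\beta(\theta)}[\ell(z;\theta)]$.

\begin{definition}[Admissibility]\label{def:adm}
An atlas $\{\D_\beta\}_{\beta\in\B}$ and a loss $\ell$ with values in $[0,1]$ are \emph{admissible} if there is a statistic $T(z)\in\R^k$ such that, for all $\beta,\beta'\in\B$, $\theta,\theta'\in\Theta$ and $u\in\R^k$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\TV(\D_\beta(\theta),\D_{\beta'}(\theta))\le\|\beta-\beta'\|$;
\item $|\PR^\beta(\theta)-\PR^\beta(\theta')|\le\|\theta-\theta'\|_\infty$;
\item $\E_{z\sim\D_\beta(\theta)}\exp\langle u,T(z)-\beta\rangle\le\exp(2\|u\|^2)$.
\end{enumerate}
\end{definition}

Condition (a) is the smoothness condition of \cite{lin}. It makes $\PR^\beta(\theta)$ a $1$-Lipschitz function of $\beta$. Condition (b) allows model-agnostic search. Condition (c) says that every sample gives an unbiased subgaussian estimate of $\beta$.

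A \emph{population} is a probability measure $\pi$ on $\B$. Its distribution map and risk are
\[
\D_\pi(\theta)=\int\D_\beta(\theta)\,d\pi(\beta),\qquad \PR^\pi(\theta)=\int\PR^\beta(\theta)\,d\pi(\beta).
\]
Let $\bar\beta$ be the mean of $\pi$, and let $\Pi_\rho$ be the set of populations with $\E_\pi\|\beta-\bar\beta\|^2\le\rho^2$. Every population belongs to $\Pi_1$.

\begin{example}[Unequal budgets]\label{ex:budget}
In the binary strategic classification atlas of \cite{lin}, a rejected individual moves to the decision boundary if it is within distance $\beta$. If budgets are drawn from $\pi$, independently of the initial features and label, then the distribution map is $\D_\pi$.
\end{example}

An algorithm knows the atlas, the loss and $\rho$, but not $\pi$. For $i=1,\dots,n$, it chooses $\theta_i$ using the past and its own randomness, and observes a fresh sample $z_i\sim\D_\pi(\theta_i)$. It then outputs $\hat\theta$. We study
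\[
\Ex_n(k,d,\rho)=\sup_{\text{admissible }(\{\D_\beta\},\ell)}\ \inf_{\text{algorithms}}\ \sup_{\pi\in\Pi_\rho}\ \E\Big[\PR^\pi(\hat\theta)-\min_{\theta\in\Theta}\PR^\pi(\theta)\Big].
\]

The plug-in protocol applies here with the fitting loss $\frac12\|T(z)-\beta\|^2$. This loss has identity Hessian and, under every population, a subgaussian gradient. Hence Assumption~1 of \cite{lin} holds with universal constants. The fit converges to $\bar\beta$, and the misspecification in total variation is at most $\rho$. We record the resulting guarantee along with two standard baselines.

\begin{proposition}\label{prop:base}
There is a universal constant $C$ such that, for $n\ge3$ and $\epsilon\in(0,1]$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item plug-in optimization gives $\Ex_n(k,d,\rho)\le2\rho+5\sqrt{k/n}$;
\item grid search gives $\Ex_n(k,d,1)\le C(\log n/n)^{1/(d+2)}$;
\item $\Ex_n(k,d,1)\le\epsilon$ for every $d$, provided that $n\ge\exp((C/\epsilon)^{k+1})$.
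\end{enumerate}
\end{proposition}

\section{Excess risk}

Our main result limits how far the first two baselines can be improved. For $k\ge4$, set
\[
m=\lfloor k/4\rfloor,\qquad \gamma_k=\frac1{2\binom{2m}{m}}\le2^{-(m+1)}\le 2^{-k/4}.
\]

\begin{theorem}\label{thm:main}
For all $k\ge4$, $d\ge1$, $n\ge1$ and $\rho\in(0,1]$,
\[
\Ex_n(k,d,\rho)\ \ge\ \frac1{48}\min\Big\{\rho\,k^{-3/2}\,n^{-\gamma_k},\ n^{-1/(d+2)}\Big\}.
\]
\end{theorem}

The following consequences come from substituting $\gamma_k\le2^{-k/4}$ and comparing with Proposition~\ref{prop:base}.

\begin{corollary}\label{cor:main}
Let $k\ge4$ and $n\ge3$.
\begin{enumerate}[label=(\alph*)]
\item \emph{The misspecification term is necessary.} If $k\ge4\log_2\log n$ and $\sqrt{k/n}\le\rho\le1$, then, for universal constants $c,C>0$,
\[
c\,k^{-3/2}\ \le\ \frac{\Ex_n(k,d,\rho)}{\min\{\rho,\ n^{-1/(d+2)}\}}\ \le\ C(\log n)^{1/3}.
\]
\item \emph{The model need not improve the rate.} If $k\ge4\log_2(d+2)$, then
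\[
\tfrac1{48}\,k^{-3/2}\,n^{-1/(d+2)}\ \le\ \Ex_n(k,d,1)\ \le\ C(\log n/n)^{1/(d+2)}.
\]
\item \emph{The sample complexity is doubly exponential.} Let $d\ge2^{k/4}$. To guarantee excess risk $k^{-3/2}/100$ over all populations, $2^{2^{k/4}}$ samples are necessary and $2^{2^{O(k\log k)}}$ are sufficient. For homogeneous populations, $O(k^4)$ samples are sufficient.
\end{enumerate}
\end{corollary}

All of our hard atlases have a finite data space. If its points are placed at the vertices of a regular simplex of side one, the Wasserstein and total-variation distances coincide, and the loss is $1$-Lipschitz. The lower bounds therefore apply to both versions of the theory in \cite{lin}.

\subsection{From biorthogonal systems to lower bounds}

We look for many populations, each of which rewards one small set of predictors and gives identical data everywhere else. The following object supplies them.

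\begin{definition}[Biorthogonal system]
An \emph{$L$-system of size $N$ in dimension $k$} consists of a compact set $S\subseteq[0,1]^k$, $N$ probability measures $\nu_j$ on $S$, and $N$ functions $g_i:S\to[-3,3]$ that are $L$-Lipschitz for $\|\cdot\|_\infty$, such that
\[
\int g_i\,d\nu_j=\one\{i=j\}\qquad\text{for all }i,j.
\]
\end{definition}

\begin{lemma}\label{lem:reduction}
Let $0<\epsilon\le\min\{\rho/(2L\sqrt k),\ n^{-1/(d+2)}/24\}$. If there is an $L$-system of size at least $5+32\epsilon^2n$ in dimension $k$, then $\Ex_n(k,d,\rho)\ge\epsilon/2$.
\end{lemma}

\begin{example}[Point masses]
If each $\nu_j$ is a point mass, the points are $1/L$-separated, so $N\le(L+1)^k$. Bumps on a grid attain this order. Through Lemma~\ref{lem:reduction}, they give only the rate $n^{-1/(k+2)}$.
\end{example}

With general measures, the exponent $k$ in this example can be replaced by one that is exponential in $k$.

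\begin{lemma}\label{lem:rm}
Let $k\ge4$ and $m=\lfloor k/4\rfloor$, and let $p>2m$ be a power of two. There is a $4p$-system of size $p^{2\binom{2m}m}$ in dimension $k$.
\end{lemma}

Here is the idea. Measures and functions are indexed by low-degree polynomials over a finite field. The leading digits of a draw from $\nu_P$ encode a random point $x$ and the value $P(x)$. The function $g_Q$ first checks whether $Q(x)$ equals that value. For $Q\neq P$, the check passes with some small probability $A$, which has to be cancelled exactly. We cancel it with the identity
\[
A-(1-A)\sum_{t\ge1}A^t=0\qquad(0\le A<1).
\]
The later digits encode the restrictions of $P$ to random lines through $x$. Each line gives an unbiased estimate of $A$. These estimates are used only when the first check fails. In that case $P-Q$ is nonzero on \emph{every} line through $x$, so every estimate is small. The influence of the $t$-th block of digits therefore decays geometrically, which makes $g_Q$ Lipschitz.

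\subsection{Models with few parameters}

Theorem~\ref{thm:main} is weak when $k$ is small. A second construction, based on concatenated Reed--Solomon codes, rules out \eqref{eq:naive} as soon as there are two parameters.

\begin{theorem}\label{thm:two}
Let $k\ge2$ and
\[
\kappa=\frac{k(k^2+3k+4)}{k+4}=2k+\frac{k(k^2+k-4)}{k+4}>2k.
\]
There is $c_k>0$ such that $\Ex_n(k,d,1)\ge c_k\,n^{-1/(\kappa+2)}$ for all $d\ge\kappa$ and $n\ge1$.
\end{theorem}

For instance, with $k=2$ and $d=5$ the excess risk is at least of order $n^{-3/20}$, whereas \eqref{eq:naive} suggests $n^{-1/6}$.

\subsection{Models with one parameter}

For a scalar parameter, the heuristic gives the right rate.

\begin{theorem}\label{thm:one}
There is a universal constant $C$ such that, for all $n\ge3$ and all $d$,
\[
\Ex_n(1,d,1)\le C\,(\log n)^{7/4}\,n^{-1/4}.
\]
The bound is attained by a nonadaptive method. It holds for an arbitrary set $\Theta$, and requires only that $\ell\in[0,1]$ and that each function $\beta\mapsto\PR^\beta(\theta)$ be $1$-Lipschitz. Conversely, $\Ex_n(1,d,1)\ge n^{-1/4}/64$ whenever $d\ge n^{1/4}$.
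\end{theorem}

The method is Algorithm~\ref{alg}. It keeps the three steps of the plug-in protocol, but it fits a whole population, and it does so by a finite family of linear tests. We write $\langle u,v\rangle_n=\frac1n\sum_{i}u_iv_i$ and $\|v\|_n^2=\langle v,v\rangle_n$. In these expressions, a function on $\Theta$ stands for its vector of values at the deployed predictors.

\begin{algorithm}[ht]
\caption{Plug-in optimization for scalar heterogeneity}\label{alg}
\begin{algorithmic}[1]
\Require a finite net $\Theta'\subseteq\Theta$, a design $\theta_1,\dots,\theta_n\in\Theta'$, sets of tests $U_j\subseteq\R^n$ and scales $\sigma_j$, all computed from the atlas and the loss as in Appendix~\ref{app:upper}.
\State Deploy each $\theta_i$ and record $Y_i=\ell(z_i;\theta_i)$.
\State Find a population $\hat\pi$ with $|\langle u,Y-\PR^{\hat\pi}\rangle_n|\le\sigma_{j-1}/2$ for all $j$ and all $u\in U_j$. If there is none, choose any population.
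\State Output $\hat\theta\in\argmin_{\theta\in\Theta'}\PR^{\hat\pi}(\theta)$.
\end{algorithmic}
\end{algorithm}

At accuracy $\epsilon$ there can be $e^{\Omega(1/\epsilon)}$ essentially different predictors. A union bound over all of them leads to the rate $n^{-1/5}$. We avoid this loss by showing that the harder two populations are to distinguish, the fewer predictors are needed to expose a difference between their risks. Thus the tests with tight thresholds are few.

\section{Applications}

The two strategic atlases of \cite{lin} have a scalar parameter. Suppose that $\beta$ ranges over an interval of length $b$, and that $\PR^\beta(\theta)$ is $G$-Lipschitz in $\beta$. After we map the interval to $[-1,1]$ and divide the loss by $\max\{1,Gb\}$, Theorem~\ref{thm:one} applies. It bounds the expected excess risk, for every population, by
\begin{equation}\label{eq:app}
C\max\{1,Gb\}\,(\log n)^{7/4}\,n^{-1/4}.
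\end{equation}
Below, the loss takes values in $[0,1]$ and the base distribution of $(x_0,y)$ is known, as in \cite{lin}. An individual's parameter is independent of $(x_0,y)$. We do not claim that \eqref{eq:app} is optimal for these particular atlases.

\subsection{Strategic regression}

An individual reports $\arg\max_x\{u_\theta(x)-\|x-x_0\|^2/(2\beta)\}$, where $u_\theta$ is concave and $0<\beta\le\beta_{\max}$. Suppose that $\nabla u_\theta$ is $L_u$-Lipschitz and has norm at most $B_u$, with $\beta_{\max}L_u<1$. By \cite[Claim~1]{lin}, the map $\beta\mapsto\D_\beta(\theta)$ is $B_u/(1-\beta_{\max}L_u)$-Lipschitz in Wasserstein distance. This gives the following.

\begin{claim}
If $\ell$ is $L_z$-Lipschitz in $z$, then \eqref{eq:app} holds with $G=L_zB_u/(1-\beta_{\max}L_u)$, for every distribution of costs.
\end{claim}

\subsection{Binary strategic classification}

Consider Example~\ref{ex:budget} with linear classifiers of unit norm. Suppose that $x_0^\top\theta$ has a density bounded by $\phi$ for every $\theta$. By \cite[Claim~3]{lin}, the map $\beta\mapsto\D_\beta(\theta)$ is $\phi$-Lipschitz in total variation. This gives the following.

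\begin{claim}
The bound \eqref{eq:app} holds with $G=\phi$, for every distribution of budgets and any number of features.
\end{claim}

\section{Discussion}

Smoothness and regularity of an atlas are enough for fast optimization when everyone behaves alike. Our results show that they give very little when individuals differ. In the worst case, a learner may as well fit the homogeneous model and accept the misspecification term of \cite{lin}, until there are enough samples for model-agnostic search.

The results have limitations. The hard atlases are built for the purpose and depend on $n$. They show what cannot be deduced from smoothness and regularity, and they do not show that a given economic model is hard. Algorithm~\ref{alg} establishes a statistical rate, and we make no claim about its running time.

One regime remains open. For fixed $k\ge2$ and unrestricted $d$, our lower bounds are polynomial in $n$, while the upper bound in Proposition~\ref{prop:base}(iii) is logarithmic. We do not know whether any polynomial rate is attainable there. By Lemma~\ref{lem:reduction}, such a rate would require that $L$-systems in dimension $k$ have size at most polynomial in $L$. Lemma~\ref{lem:rm} shows that the degree of this polynomial would have to be exponential in $k$.

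\appendix

\section{Proofs}

\subsection{Notation and a family of atlases}

The symbols $C,C_0,C_1,C_2$ denote universal constants. We use Pinsker's inequality $\TV\le\sqrt{\KL/2}$ and the bound
\begin{equation}\label{eq:chi}
\KL(\Bern(a)\,\|\,\Bern(b))\le\frac{(a-b)^2}{b(1-b)}.
\end{equation}
For $\beta\in\R^k$, let $|\beta|$ be the vector of absolute values of its coordinates. The \emph{symmetrization} of a probability measure on $\R_+^k$ is obtained by giving the coordinates independent uniform signs. All of our lower bounds use the following atlases.

\begin{lemma}\label{lem:atlas}
Let $F:\R^k\times\Theta\to[-\frac12,\frac12]$ be $\frac12$-Lipschitz in its first argument for $\|\cdot\|$, and $1$-Lipschitz in its second for $\|\cdot\|_\infty$. Under $\D_\beta(\theta)$, let $z=(w,y)\in\{\pm1\}^k\times\{0,1\}$ have independent coordinates with
\[
\E\, w=\beta/2,\qquad \E\, y=\tfrac12-F(|\beta|,\theta).
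\]
With the loss $\ell(z;\theta)=y$, this atlas is admissible. If $\pi$ is the symmetrization of a probability measure $\nu$ on $\B\cap\R^k_+$, then
\[
\D_\pi(\theta)=\mathrm{Unif}(\{\pm1\}^k)\otimes\Bern\Big(\tfrac12-\int F(s,\theta)\,d\nu(s)\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:chi}, the divergence between the laws of $w$ under $\beta$ and $\beta'$ is at most $\|\beta-\beta'\|^2/3$. Their total-variation distance is thus at most $\|\beta-\beta'\|/\sqrt6$. The laws of $y$ are within $\|\beta-\beta'\|/2$. Adding the two bounds gives (a). Condition (b) is immediate, and (c) holds for $T(z)=2w$ by Hoeffding's lemma.

For the last statement, condition on $|\beta|=s$. The law of $y$ does not depend on the signs of $\beta$. Averaging over these signs makes $w$ uniform and independent of $y$. Now average over $s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:base}}

(i) The fit $\hat\beta$ is the projection of $\frac1n\sum_iT(z_i)$ onto $\B$. Condition (c) gives $\E\, T(z_i)=\bar\beta$ and $\E\|T(z_i)-\bar\beta\|^2\le4k+1\le5k$. Hence $\E\|\hat\beta-\bar\beta\|\le\sqrt{5k/n}$. By (a),
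\[
\sup_\theta|\PR^\pi(\theta)-\PR^{\hat\beta}(\theta)|\le\rho+\|\hat\beta-\bar\beta\|.
\]
The excess risk of a minimizer of $\PR^{\hat\beta}$ is at most twice this supremum.

For the other two parts, suppose that we deploy each of $A\le n$ candidates $\lfloor n/A\rfloor$ times and return the one with the least average loss. By the subgaussian maximal inequality, its expected risk is within $C\sqrt{A\log(2A)/n}$ of that of the best candidate.

(ii) Take a grid of $M^d$ candidates with $M=\lfloor(n/\log n)^{1/(d+2)}\rfloor$. By (b), the best of them has excess risk at most $1/M$.

(iii) Let $\delta=\epsilon/6$, and take a $\delta$-net of $\B$ with at most $(3/\delta)^k$ points. Group the predictors by the values of $\lfloor\PR^\beta(\theta)/\delta\rfloor$ on this net. There are at most $(2/\delta)^{(3/\delta)^k}\le\exp((3/\delta)^{k+1})$ groups. Within a group, risks differ by at most $3\delta$ under every population. Take one candidate from each group. \qed

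\subsection{Proof of Lemma~\ref{lem:reduction}}

\paragraph{The atlas.}
Let $N=\max\{4,\lceil32\epsilon^2n\rceil\}$, and take $N+1$ pairs $(g_j,\nu_j)$, $0\le j\le N$, from the system. Extend each $g_j$ to an $L$-Lipschitz function on $(\R^k,\|\cdot\|_\infty)$, and truncate it to $[-3,3]$.

Let $M=\lfloor1/(6\epsilon)\rfloor$. Since $\epsilon\le1/24$, we have $M\ge4$ and $M\ge1/(12\epsilon)$. Since $n\le(24\epsilon)^{-(d+2)}$, we also have $32\epsilon^2n\le(24\epsilon)^{-d}\le M^d$. Thus $N\le M^d$, and $\Theta$ contains disjoint open cubes $I_1,\dots,I_N$ of side $1/M$. Let $c_i$ be the center of $I_i$, and put
\[
\psi_i(\theta)=\big(1-2M\|\theta-c_i\|_\infty\big)_+,\qquad
F(s,\theta)=\epsilon\sum_{i=1}^N\psi_i(\theta)\,g_i\big(\sqrt k\,s/\rho\big).
\]
At most one $\psi_i(\theta)$ is nonzero. Hence $|F|\le3\epsilon\le\frac12$, and $F$ is Lipschitz in $s$ with constant $\epsilon L\sqrt k/\rho\le\frac12$. As a function of $\theta$, it is continuous, vanishes outside the cubes, and has Lipschitz constant at most $6M\epsilon\le1$ on each cube. Splitting a segment at the cube boundaries shows that it is $1$-Lipschitz on $\Theta$. So Lemma~\ref{lem:atlas} gives an admissible atlas.

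\paragraph{The populations.}
Let $\pi_j$ be the symmetrization of the image of $\nu_j$ under $s\mapsto\rho s/\sqrt k$. It is supported in the ball of radius $\rho$, so $\pi_j\in\Pi_\rho$. Set $\psi_0=0$. By biorthogonality and Lemma~\ref{lem:atlas},
\[
\D_{\pi_j}(\theta)=\mathrm{Unif}(\{\pm1\}^k)\otimes\Bern\big(\tfrac12-\epsilon\psi_j(\theta)\big),\qquad0\le j\le N.
\]
For $j\ge1$, any output outside $I_j$ has excess risk $\epsilon$ under $\pi_j$.

\paragraph{The testing argument.}
Fix an algorithm. Let $\P_j$ be the law of its transcript and output under $\pi_j$, and let $n_j$ count its deployments in $I_j$. For $0\le u\le\frac14$,
\[
\KL\big(\Bern(\tfrac12)\,\|\,\Bern(\tfrac12-u)\big)=-\tfrac12\log(1-4u^2)\le4u^2.
\]
The chain rule gives $\KL(\P_0\|\P_j)\le4\epsilon^2\,\E_0n_j$. By Pinsker's and Jensen's inequalities,
\[
\frac1N\sum_{j=1}^N\P_j(\hat\theta\in I_j)
\le\frac1N+\frac1N\sum_{j=1}^N\sqrt{2\epsilon^2\,\E_0n_j}
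\le\frac1N+\sqrt{\frac{2\epsilon^2n}N}\le\frac12.
\]
Therefore the expected excess risk is at least $\epsilon/2$ under some $\pi_j$. \qed

\subsection{Proof of Lemma~\ref{lem:rm}}

Let $q=p^2$. Let $\mathcal P$ be the set of polynomials over $\F_q$ in $m$ variables with total degree at most $m$. It has $q^{\binom{2m}m}$ elements, and they define distinct functions on $\F_q^m$ because $m<q$. Put $\delta=1/(2p)$. Since $p\ge2m+1$, we have $m/(q-1)\le\delta$.

\paragraph{The set.}
Let $\Omega$ be the set of all sequences $\omega=(\omega_0,\omega_1,\dots)$ with
\[
\omega_0=(x,c)\in\F_q^m\times\F_q,\qquad \omega_t=(v_t,a_t)\in\F_q^m\times\F_q^m\quad(t\ge1).
\]
For $t\ge1$, associate with $\omega$ the univariate polynomial $H_t(\tau)=c+\sum_{r=1}^ma_{t,r}\tau^r$.

Each block $\omega_t$ takes at most $q^{2m}\le p^k$ values. Fix an injection $e_t$ of these values into $\{0,\dots,p-1\}^k$, and define
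\[
\iota(\omega)=\sum_{t\ge0}2\,e_t(\omega_t)\,\delta^{t+1}\in[0,1]^k.
\]
If $\omega$ and $\omega'$ first differ in block $t$, then
\begin{equation}\label{eq:sep}
\|\iota(\omega)-\iota(\omega')\|_\infty\ge\delta^{t+1}\Big(2-\frac{2p-2}{2p-1}\Big)\ge\delta^{t+1}.
\end{equation}
Thus $\iota$ is a continuous injection. We identify $\Omega$ with the compact set $S=\iota(\Omega)$.

\paragraph{The functions.}
For $Q\in\mathcal P$ and $t\ge1$, let
\[
\alpha_t=\frac{\#\{\tau\in\F_q\setminus\{0\}:\ Q(x+\tau v_t)=H_t(\tau)\}}{q-1},
\]
and define
\[
g_Q(\omega)=
\begin{cases}
1,&Q(x)=c,\\[2pt]
-\sum_{t\ge1}\alpha_1\alpha_2\cdots\alpha_t,&Q(x)\ne c.
\end{cases}
\]
Suppose that $Q(x)\neq c$. Then $\tau\mapsto Q(x+\tau v_t)-H_t(\tau)$ has degree at most $m$ and is nonzero at $\tau=0$. It has at most $m$ roots, so $\alpha_t\le\delta$ for every $t$. In particular, the series converges and $|g_Q|\le1$ on all of $\Omega$.

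Let $\omega$ and $\omega'$ first differ in block $t$. We claim that $|g_Q(\omega)-g_Q(\omega')|\le2\delta^t$. For $t=0$, this follows from $|g_Q|\le1$. For $t\ge1$, both sequences fall in the same case of the definition. In the first case the difference is zero. In the second, the first $t-1$ terms of the two series agree, and each remaining sum lies in $[0,\delta^t/(1-\delta)]$. This proves the claim. By \eqref{eq:sep}, $g_Q$ is Lipschitz with constant $2/\delta=4p$.

\paragraph{The measures.}
For $P\in\mathcal P$, define $\nu_P$ as follows. Draw $x,v_1,v_2,\dots$ independently and uniformly from $\F_q^m$. Set $c=P(x)$, and choose $a_t$ so that $H_t(\tau)=P(x+\tau v_t)$.

If $Q=P$, then $g_Q=1$ almost surely. Otherwise, let $A<1$ be the fraction of points of $\F_q^m$ at which $P$ and $Q$ agree. For fixed $x$ and $\tau\ne0$, the point $x+\tau v_t$ is uniform on $\F_q^m$. Hence, conditionally on any value of $x$, the variables $\alpha_t$ are independent with mean $A$. The event $Q(x)=c$ depends only on $x$ and has probability $A$. By monotone convergence,
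\[
\int g_Q\,d\nu_P=A-(1-A)\sum_{t\ge1}A^t=0.
\]
So $(g_P,\nu_P)_{P\in\mathcal P}$ is the required system. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $p$ be the least power of two with $p\ge\max\{2m+1,(6n)^{\gamma_k}\}$. Since $2m+1\le k$ and $6^{\gamma_k}\le k$, we have $p\le2kn^{\gamma_k}$. Lemma~\ref{lem:rm} gives an $L$-system with $L=4p\le8kn^{\gamma_k}$ and size $p^{1/\gamma_k}\ge6n$. Put
\[
\epsilon=\tfrac1{24}\min\big\{\rho\,k^{-3/2}n^{-\gamma_k},\ n^{-1/(d+2)}\big\}.
\]
Then $\epsilon\le\rho/(2L\sqrt k)$ and $5+32\epsilon^2n\le6n$. Lemma~\ref{lem:reduction} gives the lower bound $\epsilon/2$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Let $q\ge2$ be a power of two, and put $q_1=q^{k+2}$ and $\lambda=q^{1+4/k}$. Fix a bijection $c\mapsto[c]$ from $\F_{q_1}$ to the univariate polynomials over $\F_q$ of degree at most $k+1$. Let $\mathcal P$ be a set of $q^{k^2+3k+4}=\lambda^\kappa$ univariate polynomials over $\F_{q_1}$ of degree at most $k+1$. Such a set exists, because there are $q^{(k+2)^2}$ polynomials to choose from.

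\paragraph{The system.}
Let $S$ be the disjoint union of
\[
S_0=\F_{q_1}\times\F_q\times\F_q,\qquad S_1=\F_{q_1}\times\F_{q_1},\qquad S_2=\mathcal P.
\]
Below, $\P_x$ and $\P_\tau$ refer to uniform draws of $x\in\F_{q_1}$ and $\tau\in\F_q$. For $Q\in\mathcal P$, let $g_Q=3h_Q$, where
\begin{align*}
h_Q(x,\tau,a)&=\one\{[Q(x)](\tau)=a\}&&\text{on }S_0,\\
h_Q(x,c)&=\one\{Q(x)=c\}-\P_\tau\{[Q(x)](\tau)=[c](\tau)\}&&\text{on }S_1,\\
h_Q(P)&=\one\{Q=P\}-\P_x\{Q(x)=P(x)\}&&\text{on }S_2.
\end{align*}
To sample from $\nu_P$, draw $x$ and $\tau$ independently and uniformly. Then return one of the points $(x,\tau,[P(x)](\tau))$, $(x,P(x))$ and $P$, each with probability $\frac13$. The three expectations telescope, giving $\int g_Q\,d\nu_P=\one\{Q=P\}$.

\paragraph{The embedding.}
We have $|h_Q|\le1$ everywhere. Counting roots gives $|h_Q|\le(k+1)/q$ on $S_1$ and $|h_Q|\le(k+1)/q_1$ on $S_2$. Moreover,
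\[
|S_0|^{1/k}=\lambda,\qquad|S_1|^{1/k}=q\lambda,\qquad|S_2|^{1/k}=q_1\lambda.
\]
Place $S_r$ on a grid in the cube $[2r/5,(2r+1)/5]^k$, with spacing at least $|S_r|^{-1/k}/5$. The three cubes are at distance at least $1/5$ from one another. Each $g_Q$ is then $L$-Lipschitz with $L=30(k+1)\lambda$.

\paragraph{The parameters.}
Choose the least $q$ for which $\lambda\ge n^{1/(\kappa+2)}$. Then $\lambda\le8n^{1/(\kappa+2)}$. Let $\epsilon=1/(2L\sqrt k)\le1/(180\lambda)$. Since $d\ge\kappa$, we have $\epsilon\le n^{-1/(d+2)}/24$. Since $n\le\lambda^{\kappa+2}$ and $\lambda^\kappa\ge2^{14}$, we have $5+32\epsilon^2n\le\lambda^\kappa$. Lemma~\ref{lem:reduction} with $\rho=1$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:one}: upper bound}\label{app:upper}

The excess risk is at most one, so we may assume that $n$ exceeds a universal constant. Write $f_\theta(\beta)=\PR^\beta(\theta)$. These are $1$-Lipschitz functions from $[-1,1]$ to $[0,1]$. For $\delta\in(0,1]$, every family of such functions contains a $\delta$-net, in the supremum norm, of size at most $e^{C_0/\delta}$ \cite{kt}. Let $\Theta'\subseteq\Theta$ index a finite $(1/n)$-net. Restricting to $\Theta'$ costs at most $1/n$ in excess risk.

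From now on, risks are vectors in $\R^{\Theta'}$. Define
\[
\K_0=\mathrm{conv}\{\pm2\,\PR^\beta:\beta\in[-1,1]\}.
\]
This set is compact, convex and symmetric, and it contains $\PR^\pi-\PR^{\pi'}$ for all populations $\pi,\pi'$.

For an integer $r\ge0$, let $[\beta]_r=2^{-r}\lfloor2^r\beta\rfloor$, which takes at most $3\cdot2^r$ values. Let $V_r$ be the span of the vectors $\PR^{[\beta]_r}$. For each $\Delta\in\K_0$, fix a finite representation $\Delta=\sum_lc_l\PR^{\beta_l}$ with $\sum_l|c_l|\le2$, and put $\Delta^{(r)}=\sum_lc_l\PR^{[\beta_l]_r}$. Then
\begin{equation}\label{eq:approx}
\Delta^{(r)}\in V_r,\qquad\|\Delta-\Delta^{(r)}\|_\infty\le2^{1-r}.
\end{equation}
Finally, set
\[
\Lambda=\log(12n),\qquad\sigma_j=9\cdot2^{j/2}\sqrt{\Lambda/n},\qquad R=\lfloor\log_2(1/\sigma_0)\rfloor,\qquad J=\lceil R/2\rceil.
\]

\paragraph{Step 1: the design.}
We choose $\theta_1,\dots,\theta_n\in\Theta'$ so that
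\begin{equation}\label{eq:design}
\|v\|_\infty\le C_1\sqrt{2^r\Lambda}\;\|v\|_n\qquad\text{for all }0\le r\le R\text{ and }v\in V_r.
\end{equation}
Assign $n'=\lfloor n/(R+1)\rfloor$ deployments to each $r$, and choose any remaining ones arbitrarily. Fix $r$, and let $D=\dim V_r\le3\cdot2^r$. We may assume $D\ge1$. For large $n$ we have $n'\ge2D$.

Let $\varphi(\theta)\in\R^D$ list the values at $\theta$ of a basis of $V_r$. Choose the $n'$ points, with repetition allowed, to maximize the determinant of $G=\sum_i\varphi(\theta_i)\varphi(\theta_i)^\top$. The maximum is positive. Add any point $\theta\in\Theta'$ to obtain $G_+=G+\varphi(\theta)\varphi(\theta)^\top$. By the matrix determinant lemma, the $n'+1$ determinants obtained by deleting one point from $G_+$ sum to $(n'+1-D)\det G_+$. Each of them is at most $\det G$. Therefore
\[
\varphi(\theta)^\top G^{-1}\varphi(\theta)=\frac{\det G_+}{\det G}-1\le\frac D{n'+1-D}\le\frac{2D}{n'}.
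\]
By Cauchy--Schwarz, $v(\theta)^2\le(2Dn/n')\|v\|_n^2$ for $v\in V_r$. This proves \eqref{eq:design}.

\paragraph{Step 2: few predictors expose a small difference.}
Let $\epsilon=C_2\sqrt{\Lambda\sigma_0}$, with $C_2$ large enough. We find sets $W_1,\dots,W_{J+1}\subseteq\Theta'$ with $\log|W_j|\le16\cdot2^j\Lambda$ such that every $\Delta\in\K_0$ satisfies the following:
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item if $\|\Delta\|_n\le\sigma_0$, then $\|\Delta\|_\infty<\epsilon$;
\item if $1\le j\le J$ and $\|\Delta\|_n\le\sigma_j$, then $\|\Delta\|_\infty\le\max_{\theta\in W_j}|\Delta(\theta)|+\epsilon$;
\item $\|\Delta\|_\infty\le\max_{\theta\in W_{J+1}}|\Delta(\theta)|+\epsilon$.
\end{enumerate}
We have $\sigma_0\le2^{-R}<2\sigma_0$ and $(2\sigma_0)^{-1/2}\le2^J\le(2/\sigma_0)^{1/2}$. So, for $0\le j\le J$ and $r=R-j$,
\begin{equation}\label{eq:scales}
2^{r/2}\sigma_j\le\sqrt{\sigma_0},\qquad2^{-r}\le2^{j+1}\sigma_0\le3\sqrt{\sigma_0}.
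\end{equation}

For (A), \eqref{eq:approx} gives $\|\Delta^{(R)}\|_n\le5\sigma_0$. By \eqref{eq:design} and \eqref{eq:scales}, $\|\Delta\|_\infty\le5C_1\sqrt{\Lambda\sigma_0}+4\sigma_0<\epsilon$.

For (B), let $r=R-j$ and $R'=\lceil\log_2n\rceil\ge R$. The vector $\Delta^{(R')}-\Delta^{(r)}$ lies in the convex hull of the vectors
\[
\pm2\big(\PR^{b}-\PR^{[b]_r}\big),\qquad b\in2^{-R'}\mathbb Z\cap[-1,1].
\]
There are at most $12n$ of these, and each has supremum norm at most $2^{j+2}\sigma_0$. Draw $s=16\cdot2^j$ of them independently according to the convex weights. The mean squared $\|\cdot\|_n$-distance from their average to $\Delta^{(R')}-\Delta^{(r)}$ is at most $(2^{j+2}\sigma_0)^2/s=\sigma_j^2$. Also, $\|\Delta-\Delta^{(R')}\|_\infty\le2/n\le\sigma_j$. Hence $\Delta-\Delta^{(r)}$ is within $2\sigma_j$, in $\|\cdot\|_n$, of one of at most $(12n)^s=e^{s\Lambda}$ fixed averages.

Assign such an average to each $\Delta\in\K_0$ with $\|\Delta\|_n\le\sigma_j$, and group these vectors by their assigned average. If $\Delta$ and $\Gamma$ are in the same group, then $\|\Delta^{(r)}-\Gamma^{(r)}\|_n\le2\sigma_j+4\sigma_j$. By \eqref{eq:approx}, \eqref{eq:design} and \eqref{eq:scales},
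\[
\|\Delta-\Gamma\|_\infty\le6C_1\sqrt{\Lambda\sigma_0}+12\sqrt{\sigma_0}\le\epsilon/2.
\]
From each nonempty group, choose one member $\Gamma$ and put a maximizer $\theta$ of $|\Gamma|$ into $W_j$. Every $\Delta$ in that group satisfies $\|\Delta\|_\infty\le|\Gamma(\theta)|+\epsilon/2\le|\Delta(\theta)|+\epsilon$.

For (C), let $W_{J+1}$ index a $2^{-J}$-net of $\{f_\theta:\theta\in\Theta'\}$. Then $\log|W_{J+1}|\le C_02^J$, which meets the size bound for large $n$. Property (C) follows from $|\Delta(\theta)-\Delta(\theta')|\le2\|f_\theta-f_{\theta'}\|_\infty$ and $2^{1-J}\le3\sqrt{\sigma_0}\le\epsilon$.

\paragraph{Step 3: the tests.}
For $j=1,\dots,J+1$, we construct a set $U_j\subseteq\R^n$ of at most $|W_j|$ vectors with $\|u\|_n=1$, and we put
\[
\K_j=\{\Delta\in\K_{j-1}:\ |\langle u,\Delta\rangle_n|\le\sigma_{j-1}\text{ for all }u\in U_j\}.
\]
Each $\K_j$ is compact, convex and symmetric. For $j\le J$ we maintain the property
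\begin{equation}\label{eq:ind}
\Delta\in\K_j\ \text{ and }\ \|\Delta\|_n\le\sigma_j\quad\Longrightarrow\quad\|\Delta\|_\infty<(j+1)\epsilon.
\end{equation}
For $j=0$, this is (A).

Suppose that \eqref{eq:ind} holds for $j-1$. For each $\theta\in W_j$, consider the compact convex set
\[
Z_\theta=\{\Delta\in\K_{j-1}:\Delta(\theta)\ge j\epsilon\}.
\]
If $Z_\theta$ is nonempty, let $\Gamma$ minimize $\|\cdot\|_n$ on it. The induction hypothesis gives $\|\Gamma\|_n>\sigma_{j-1}$. Put $u=(\Gamma(\theta_i))_{i\le n}/\|\Gamma\|_n$ into $U_j$. By first-order optimality, every $\Delta\in Z_\theta$ satisfies $\langle u,\Delta\rangle_n\ge\|\Gamma\|_n>\sigma_{j-1}$.

Thus $\K_j$ is disjoint from every $Z_\theta$. By symmetry, $|\Delta(\theta)|<j\epsilon$ for all $\Delta\in\K_j$ and $\theta\in W_j$. If $j\le J$, then (B) gives \eqref{eq:ind} for $j$. At the last step, (C) gives
\begin{equation}\label{eq:final}
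\|\Delta\|_\infty<(J+2)\epsilon\qquad\text{for all }\Delta\in\K_{J+1}.
\end{equation}
Neither the design nor the tests depend on the data.

\paragraph{Step 4: the excess risk.}
The variables $Y_i\in[0,1]$ are independent, with means $\PR^\pi(\theta_i)$. For $u\in U_j$, Hoeffding's inequality gives
\[
\P\big\{|\langle u,Y-\PR^\pi\rangle_n|>\sigma_{j-1}/2\big\}\le2e^{-n\sigma_{j-1}^2/2}\le2e^{-20\cdot2^j\Lambda}.
\]
By a union bound, the true population passes every test in Algorithm~\ref{alg}, except with probability at most $\sum_{j\ge1}2e^{-4\cdot2^j\Lambda}\le1/n$.

When it passes, the algorithm finds a population $\hat\pi$ that also passes, and then $\PR^{\hat\pi}-\PR^\pi\in\K_{J+1}$. By \eqref{eq:final}, the expected excess risk is at most
\[
2(J+2)\epsilon+\frac2n\le C(\log n)^{7/4}n^{-1/4}.
\]
This proves the upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:one}: lower bound}

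We embed the standard hypercube instance for linear bandits \cite{book}. Let $D=\lceil n^{1/4}\rceil\le d$ and $h=1/(8D)$. For $a=1,\dots,D$, put
\[
s_{a,-1}=\frac{2a-1}{2D},\qquad s_{a,+1}=\frac{2a}{2D},\qquad F(s_{a,\pm1},\theta)=\pm h(2\theta_a-1).
\]
Here $\theta_a$ is the $a$-th coordinate of $\theta$. Interpolate linearly in $s$ between these points, and extend by constants outside them. The slope in $s$ is at most $4hD=\frac12$, and the Lipschitz constant in $\theta$ is at most $2h\le1$. So Lemma~\ref{lem:atlas} applies.

For $\omega\in\{\pm1\}^D$, let $\pi_\omega$ be the symmetrization of the uniform distribution on $\{s_{a,\omega_a}:a\le D\}$. Under $\pi_\omega$, the coordinate $w$ is independent noise, and $y$ is Bernoulli with mean
\[
\PR^{\pi_\omega}(\theta)=\frac12-\frac hD\sum_{a=1}^D\omega_a(2\theta_a-1)\in\Big[\frac38,\frac58\Big].
\]
The excess risk of $\hat\theta$ is at least $(h/D)\,\#\{a:\omega_a(2\hat\theta_a-1)\le0\}$.

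Flipping one sign of $\omega$ changes the mean by at most $2h/D$, for every $\theta$. By \eqref{eq:chi} and the chain rule, the divergence between the two resulting transcripts is at most
\[
n\cdot\frac{64}{15}\Big(\frac{2h}D\Big)^2=\frac{4n}{15D^4}\le\frac4{15}.
\]
Their total-variation distance is therefore less than $\frac12$. For uniformly random $\omega$, each event $\{\omega_a(2\hat\theta_a-1)\le0\}$ then has probability at least $\frac14$. The average excess risk is at least $h/4=1/(32D)\ge n^{-1/4}/64$. \qed

\end{document}
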